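\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\HH{\mathbb{H}}
\newcommand\Hb{\overline{\mathbb{H}}}
\newcommand\ACal{\mathcal{A}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\Vf{V_{\mathrm{free}}}
\newcommand\Vu{V_{\mathrm{unif}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Sign}{sign}

\begin{document}

\title{Half-plane capacity and the number of switches in min-max control
of single-input multi-model systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the open-loop min-max linear-quadratic problem on a long horizon $T$ for a
compact family of stabilizable, single-input, time-invariant plants. Each plant starts
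from the state left by a unit impulse at its input, and the running or the terminal
state weight is positive definite. We show that the optimal cost is
$\frac12R\kappa T+o(T)$, where $R$ is the control weight and $\kappa$ is the half-plane
capacity of the set of all possible unstable poles. For $\kappa>0$ we determine how many
pieces a piecewise constant control needs. With free switching times, order $T$ pieces
are necessary and sufficient to reach the optimal cost asymptotically. If the poles in
the closed right half-plane are real, the critical number per unit time is the mass of
an equilibrium measure. With uniform sampling, order $T^2$ pieces are needed merely to
keep the cost linear in $T$, and we compute the loss at that scale exactly.
\end{abstract}

\section{Introduction}

In a multi-model control problem the plant is known only up to a family of candidates,
and one input has to serve them all. The min-max approach selects the input whose
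largest cost over the family is least~\cite{BP}. Miranda, Casta\~nos and
Poznyak~\cite{MCP} solved the linear-quadratic (LQ) version for a finite family and for
inputs that are constant between prescribed switching times. Their motivation is a
band-limited channel, on which every switch has to be transmitted, and they allow
non-uniform switching times because uniform ones may waste bandwidth.

Their work takes the switching sequence as given. We ask how many switches the
uncertainty makes necessary, and how many are saved by placing them non-uniformly. The
question is most pressing when the family contains a continuum of unstable plants. The
min-max control is open-loop, so it cannot cancel all the unstable modes, and whatever
is left of them grows exponentially.

For one known plant, optimal sampling patterns on a fixed horizon are studied
in~\cite{BB}, and settings with feedback in which even spacing is optimal
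in~\cite{AH}. The least energy that stabilizes one single-input plant after a unit
input impulse is twice the sum of its unstable poles (see, e.g.,~\cite{BMF}). For a
continuum of plants, ensemble control theory uses polynomial approximation to decide
which states can be approached~\cite{LQ,DS}. The closest quantitative result that we
know is due to Olshevsky~\cite{Ol}, who bounds the control energy of a large
discrete-time system from below through the logarithmic capacity of a set containing
its eigenvalues. These works do not give the growth of the min-max cost with the
horizon, or the number of switches needed to attain it.

The quantity that governs our problem is the half-plane capacity, familiar from the
Loewner equation~\cite{La}. The same equilibrium problem gives the mean intensity of a
soliton condensate~\cite{BT}, and a related constant bounds the mean square of a Dirac
potential from below~\cite{EGL}.

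\paragraph*{Main Contribution.}
We consider compact families of stabilizable single-input plants, started by a unit
input impulse, with a positive definite running or terminal state weight.
Theorem~\ref{th:cost} states that the min-max cost on $[0,T]$ is
$\frac12R\kappa T+o(T)$, where $\kappa$ is the half-plane capacity of the set of
unstable poles. It also shows that all nearly optimal controls have the same limiting
shape, given by a Bessel function.

Suppose that $\kappa>0$ and that the control has $N$ constant pieces. If the switching
times are free, the cost stays linear in $T$ exactly when $N/T$ stays away from zero,
and a finite rate $N/T$ already gives the optimal slope. When the poles in the closed
right half-plane are real we find the critical rate (Theorem~\ref{th:free}). If the
switching times are uniform, any bounded rate gives an exponentially large cost. The
transition then takes place when $N$ is of order $T^2$, where the cost is
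asymptotically multiplied by
\begin{equation}\label{eq:Lambda}
 \Lambda(\tau)=\frac1\tau\int_0^\tau\Big(\frac{\sinh r}{r}\Big)^2\dd r\;,
 \qquad \Lambda(0)=1\;,
\end{equation}
with $\tau=\kappa T^2/(2N)$ (Theorem~\ref{th:unif}).

Section~\ref{sec:problem} states the problem, Section~\ref{sec:solution} solves it,
and Section~\ref{sec:examples} evaluates the constants in three examples.

\section{Problem Formulation}\label{sec:problem}

Consider the family of plants
\begin{equation}\label{eq:sys}
 \dot x^\alpha=A^\alpha x^\alpha+B^\alpha u\;,\qquad x^\alpha(0)=B^\alpha\;,
 \qquad \alpha\in\ACal\;,\quad t\in[0,T]\;,
\end{equation}
with $x^\alpha(t)\in\RE^n$ and $u(t)\in\RE$. The pairs $(A^\alpha,B^\alpha)$ are
constant and stabilizable, and they form a compact set. Let $\HH=\{\re s>0\}$. We
write $\Sigma$ for the compact set of all points of $\Hb$ that are eigenvalues of some
$A^\alpha$, and
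\[
 K=\Sigma\cap\HH\;,\qquad L=\max_{s\in\Sigma}|s|\;.
\]
We assume that $K$ is not empty.

\subsection{Admissible Controls}

A switching sequence $\delta$ with $N$ pieces is a partition
$0=t_0<t_1<\dots<t_N=T$. It is \emph{uniform} if $t_k=kT/N$. As in~\cite{MCP},
\[
 \mathcal U^\delta_{\mathrm{ad}}=\Big\{\sum_{k=0}^{N-1}v_k\chi_{[t_k,t_{k+1})}
 \;:\; v_k\in\RE\Big\}\;.
\]
Controls on $[0,T]$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and
$\hat u$ for the Laplace transform, whose variable is $s=\xi+i\omega$. The letters $c$
and $C$ denote positive constants that do not depend on $T$ or $\alpha$.

\subsection{Problem Statement}

The cost of a control is $J(u)=\max_{\alpha\in\ACal}J^\alpha(u)$, where
\[
 J^\alpha(u)=\frac12x^\alpha(T)^\top Gx^\alpha(T)
 +\frac12\int_0^T\big(x^{\alpha\top}Qx^\alpha+Ru^2\big)\dd t\;.
\]
Here $R>0$, the matrices $G$ and $Q$ are positive semidefinite, and at least one of
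them is positive definite. \emph{The assumptions of this section are in force in all
the lemmas and theorems below.} We compare three optimal costs,
\[
 V(T)\le\Vf(T,N)\le\Vu(T,N)\;.
\]
The first is the infimum of $J$ over $L^2(0,T)$. The second is its infimum over all the
sets $\mathcal U^\delta_{\mathrm{ad}}$ with $N$ pieces, and the third is its infimum
for the uniform sequence. The problem is to describe them as $T\to\infty$, with
$N=N(T)$.

By differentiating $|x^\alpha|^2$ we obtain
\begin{equation}\label{eq:terminal}
 |x^\alpha(T)|^2\le C\big(1+\|x^\alpha\|^2+\|x^\alpha\|\,\|u\|\big)\;,
\end{equation}
with norms taken on $[0,T]$. Hence $|x^\alpha(T)|^2\le C(1+J(u))$, whichever of $G$
and $Q$ is definite.

\begin{remark}
Some restriction on the initial state is unavoidable. Suppose that $B^\alpha=B$, that
the family contains every matrix near some $A$ with an eigenvalue $\lambda\in\HH$, and
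that all plants start from $x_0\notin\RE B$. Let $w^*A=\lambda w^*$ with $w\ne0$, and
choose a real $S$ near the identity with $SB=B$ and $w^*Sx_0\ne w^*x_0$. For every
control, the states $x$ and $\tilde x$ of the plants $A$ and $S^{-1}AS$ satisfy
\[
 w^*\big(S\tilde x(T)-x(T)\big)=e^{\lambda T}w^*(S-I)x_0\;,
\]
so the cost grows exponentially. For such families, \eqref{eq:sys} therefore covers,
up to scaling, every initial state with subexponential cost.
\end{remark}

\begin{remark}
For fixed $\delta$, the $J^\alpha$ are convex and coercive on $\RE^N$. By Helly's
theorem, the min-max cost is the supremum of the costs of the subfamilies with at most
$N+1$ plants. Our results thus describe the worst finite instances of the problem
in~\cite{MCP} that can be drawn from $\ACal$.
\end{remark}

\section{Solution to the Long-Horizon Problem}\label{sec:solution}

\subsection{Half-plane capacity, a bound for every control}

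We recall some potential theory~\cite[chs.~4--5]{AG}. A set is \emph{polar} if it has
zero logarithmic capacity, and ``q.e.'' means outside a polar set. Let $E$ be bounded
and relatively closed in $\HH$. There is a least nonnegative superharmonic function
$U_E$ on $\HH$ with $U_E(s)\ge\re s$ q.e.\ on $E$. It is harmonic outside $E$. It is
zero if $E$ is polar, and positive otherwise. If $|s|\le\ell$ on $E$, minimality gives
\begin{equation}\label{eq:major}
 U_E(s)\le\min\{\re s,\ \ell^2\re(1/s)\}\;.
\end{equation}
The right-hand side vanishes on the imaginary axis and at infinity. By the Riesz
decomposition, $U_E$ is then the Green potential of a measure $\nu_E$ on $E$, the
\emph{equilibrium measure}:
\[
 U_E(s)=\int\log\Big|\frac{s+\bar z}{s-z}\Big|\dd\nu_E(z)\;.
\]
Define the \emph{half-plane capacity} and the \emph{mass} of $E$ by
\[
 \kappa(E)=2\int\re z\dd\nu_E(z)\;,\qquad \rho(E)=\nu_E(E)\;.
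\]
Integration of the kernel along a vertical line gives
\begin{equation}\label{eq:vertical}
 \int_\RE U_E(\xi+i\omega)\dd\omega=2\pi\int\min\{\xi,\re z\}\dd\nu_E(z)\;.
\end{equation}
Dividing by $\xi$, letting $\xi\to0$ and using~\eqref{eq:major}, we find
$\rho(E)\le2\ell/\pi$. Expansion of the kernel at infinity then gives
\begin{equation}\label{eq:expansion}
 U_E(s)=\kappa(E)\re(1/s)+O(|s|^{-2})\;,
\end{equation}
which is the usual definition of half-plane capacity~\cite{La}, rotated. We write
$\kappa=\kappa(K)$ and $\rho=\rho(K)$. Both are positive unless $K$ is polar; in
particular they are positive if $K$ contains an arc.

The following estimate is of Bernstein--Walsh type (cf.~\cite[Theorem~5.5.7]{Ra}). It
uses the function
\[
 W(s)=\re\frac{2L}{s+L}\;,
\]
which is positive and harmonic on $\HH$, and at least $1$ on $K$.

\begin{lemma}\label{lem:key}
There is a constant $C\ge1$ with the following property. For $u\in L^2(0,T)$, let
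$F=1+\hat u$ and $M=C(1+J(u))^{1/2}$, and let $H$ be the Poisson integral of
$\log^+|F(i\omega)|$. Then, on $\HH$,
\begin{align}
 Z:=H-\log|F|+W\log M&\ge TU_K\;,\label{eq:Z}\\
 0\le H(s)&\le\log\big(1+\|u\|/\sqrt{\re s}\,\big)\;,\label{eq:H}
\end{align}
and $Z$ is superharmonic.
\end{lemma}

\begin{proof}
Let $w^*A^\alpha=\lambda w^*$ with $|w|=1$ and $\lambda\in\Sigma$. Stabilizability and
compactness give $|w^*B^\alpha|\ge c$. Since
$w^*x^\alpha(T)=w^*B^\alpha e^{\lambda T}F(\lambda)$, we have
$|F(\lambda)|\le Me^{-T\re\lambda}$. Thus $Z\ge T\re s$ on $K$. The function $F$ is
bounded, analytic and not identically zero, so $\log|F|\le H$ and $Z$ is nonnegative
and superharmonic. The minimality of $U_K$ gives~\eqref{eq:Z}. By the Cauchy--Schwarz
inequality and Plancherel's theorem, the Poisson integral of $|\hat u|$ is at most
$\|u\|/\sqrt{\re s}$. Jensen's inequality now gives~\eqref{eq:H}.
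\end{proof}

\subsection{Blaschke products, the cost of the state}

Our controls come from rational functions with real coefficients of the form
\begin{equation}\label{eq:Phi}
 \Phi(s)=\prod_{j=1}^d\frac{s-z_j}{s+\bar z_j+2\eta}\;,
 \qquad z_j\in\Hb\;,\quad \eta>0\;,\quad d\ge1\;.
\end{equation}
These are Blaschke products for the half-plane $\re s>-\eta$: their modulus is less
than $1$ there and equal to $1$ on its boundary. At infinity,
\[
 \Phi(s)=1-\frac\beta s+O(|s|^{-2})\;,\qquad \beta=2\sum_{j=1}^d(\re z_j+\eta)\;.
\]
We call $(\Phi,q)$ a \emph{design} if $q>0$ and $|\Phi(s)|<e^{-q\re s}$ on $\Sigma$.
Given a design, we always put $m=\lceil T/q\rceil$.

\begin{lemma}\label{lem:design}
For every $\varepsilon>0$ there is a design with $\beta/q\le\kappa+\varepsilon$ and
$d/q\le2L/\pi+\varepsilon$. If $\Sigma\subset\RE$, one can also require
$d/q\le\rho+\varepsilon$.
\end{lemma}

The proof is in the Appendix. The next lemma shows that the state contributes nothing
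to the leading term of the cost when $1+\hat u$ is about as small as $\Phi^m$.

\begin{lemma}\label{lem:state}
Fix a design. Let $u_T\in L^1(0,\infty)$ be real, with $\|u_T\|^2=O(T)$, and suppose
that
\begin{equation}\label{eq:small}
 |1+\hat u_T|^{1/m}\le|\Phi|+o(1)
\end{equation}
uniformly on compact subsets of $\Hb$. Then the restriction of $u_T$ to $[0,T]$ has
cost at most $\frac12R\|u_T\|^2+o(T)$.
\end{lemma}

\begin{proof}
Put $F_T=1+\hat u_T$. The set $D=\{s\in\Hb:|\Phi(s)|<e^{-q\re s}\}$ is relatively open
and contains $\Sigma\cup i\RE$. By~\eqref{eq:small}, $e^{st}F_T(s)$ is $O(e^{-cT})$ on
each compact subset of $D$, uniformly for $t\in[0,T]$. Choose $r>0$ so that $D$
contains every point of $\Hb$ within distance $r$ of an eigenvalue of some $A^\alpha$.

Fix $\alpha$, remove from $\HH$ the closed discs of radius $r$ about the eigenvalues of
$A^\alpha$, and let $\Gamma$ be the boundary of what remains. It lies in $D$ and
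consists of parts of the imaginary axis and of arcs of total length at most $2\pi nr$.
Cramer's rule gives $|(sI-A^\alpha)^{-1}B^\alpha|\le C/(1+|s|)$ on $\Gamma$. Since
$F_T$ is bounded on $\Hb$, the Laplace inversion contour can be moved to $\Gamma$:
\[
 x^\alpha(t)=\frac1{2\pi i}\int_\Gamma e^{st}F_T(s)(sI-A^\alpha)^{-1}B^\alpha\dd s\;,
 \qquad t>0\;.
\]
Fix a large $\Omega$. The part of $\Gamma$ with $|s|\le\Omega$ contributes an
exponentially small amount on $[0,T]$, uniformly in $\alpha$. The rest lies on the
imaginary axis, where Plancherel's theorem applies. Therefore
\[
 \int_0^T|x^\alpha|^2\dd t
 \le o(1)+C\int_{|\omega|>\Omega}\frac{1+|\hat u_T(i\omega)|^2}{\omega^2}\dd\omega
 \le o(1)+\frac C\Omega+\frac{C\|u_T\|^2}{\Omega^2}\;,
\]
with $C$ independent of $\Omega$. As $\Omega$ is arbitrary, the left-hand side is
$o(T)$ uniformly in $\alpha$. By~\eqref{eq:terminal}, so is $|x^\alpha(T)|^2$.
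\end{proof}

\subsection{Growth of the min-max cost}

For a control $u_T$ on $[0,T]$, define
\[
 g_T(t)=\frac1T\,u_T\Big(\frac tT\Big)\;,\qquad\text{so that}\quad
 \|g_T\|^2=\frac{\|u_T\|^2}T\;,\quad \hat g_T(s)=\hat u_T(Ts)\;.
\]

\begin{theorem}\label{th:cost}
Under the assumptions of Section~\ref{sec:problem},
\[
 \lim_{T\to\infty}\frac{V(T)}T=\frac{R\kappa}2\;.
\]
Moreover, if $J(u_T)=V(T)+o(T)$, then $g_T$ converges in $L^2(0,\infty)$ to
\[
 g_*(t)=-\sqrt{\kappa/t}\;\mathrm J_1\big(2\sqrt{\kappa t}\,\big)\;,
\]
where $\mathrm J_1$ is the Bessel function of order one.
\end{theorem}

\begin{remark}
The slope does not depend on $G$, on $Q$ or on the eigenvectors. A finite family has
$\kappa=0$. So if $\kappa>0$, no fixed finite subfamily, such as the vertices of a
polytope of plants, accounts for a positive fraction of the cost as $T\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
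Take a design and let $\hat u=\Phi^m-1$. On the line $\re s=-\eta$ we have
$|\hat u|^2=-2\re\hat u$. Plancherel's theorem and Fourier inversion at $t=0$ give
\begin{equation}\label{eq:energy}
 \|u\|^2\le\|e^{\eta t}u\|^2=-u(0^+)=m\beta\;.
\end{equation}
Lemmas~\ref{lem:design} and~\ref{lem:state} now show that
$\limsup V(T)/T\le R\kappa/2$.

Conversely, let $J(u_T)=O(T)$ along a sequence of horizons. The $g_T$ are bounded in
$L^2$; let $g$ be a weak limit point. Apply Lemma~\ref{lem:key} at the point $Ts$, with
$s>0$ fixed. Since $W(Ts)\log M\to0$ and $TU_K(Ts)\to\kappa/s$, we obtain
\begin{equation}\label{eq:decay}
 |1+\hat g(s)|\le\big(1+C/\sqrt s\,\big)\,e^{-\kappa/s}\;,\qquad s>0\;.
\end{equation}
The functions
\begin{equation}\label{eq:Laguerre}
 \sqrt2\,\frac{(p-1)^k}{(p+1)^{k+1}}\;,\qquad k=0,1,\dots,
\end{equation}
are the transforms of the Laguerre orthonormal basis of $L^2(0,\infty)$. The map
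$f(p)\mapsto p^{-1}f(1/p)$ multiplies them by $(-1)^k$. Hence
$p^{-1}\hat g(1/p)=-\hat\phi(p)$ for some $\phi$ with $\|\phi\|=\|g\|$, and
\[
 1+\hat g(1/p)=p\int_0^\infty e^{-pr}\big(1-\phi(r)\big)\dd r\;.
\]
By~\eqref{eq:decay} and Lemma~\ref{lem:support} in the Appendix, $\phi=1$ almost
everywhere on $(0,\kappa)$. Thus $\|g\|^2\ge\kappa$. Since
$J(u_T)/T\ge\frac12R\|g_T\|^2$, the lower bound follows.

If $J(u_T)=V(T)+o(T)$, then $\limsup\|g_T\|^2\le\kappa$. Every weak limit point then
has $\phi=\chi_{(0,\kappa)}$, that is, $1+\hat g(s)=e^{-\kappa/s}$. Inverting the power
series term by term gives $g=g_*$. As $\|g_*\|^2=\kappa$, the convergence is strong.
\end{proof}

\subsection{Free switching times}

We first turn a design into a piecewise constant control, spending one switch for each
zero of $\Phi^m$ and $o(T)$ further switches. The tool is the Richter--Tchakaloff
theorem~\cite[Theorem~1.24]{Sc}: given a positive measure and $k$ integrable real
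functions, there is a positive measure made of at most $k$ atoms that gives these
functions the same integrals.

\begin{proposition}\label{prop:free}
For every design there are piecewise constant controls with at most $(d/q+o(1))T$
pieces and cost at most $\frac12R(\beta/q+o(1))T$.
\end{proposition}

\begin{proof}
Let $\hat u=\Phi^m-1$. On $\re s\ge-\eta$, each of $|\Phi-1|$, $|s(\Phi-1)+\beta|$ and
$|s\Phi'|$ is at most $C/(1+|s|)$. The transform of $\dot u$ is
\[
 s(\Phi^m-1)+m\beta
 =\sum_{j=0}^{m-1}\Big[\big(s(\Phi-1)+\beta\big)\Phi^j+\beta(1-\Phi^j)\Big]\;,
\]
and so its modulus is at most $Cm^2/(1+|s|)$. The transform of $u+t\dot u$ is
$-ms\Phi^{m-1}\Phi'$. Together with~\eqref{eq:energy}, this gives
\begin{equation}\label{eq:derivative}
 \|e^{\eta t}\dot u\|\le CT^2\;,\qquad \|t\dot u\|\le CT\;.
\end{equation}

Cut $(0,T)$ at the points $T^{-2}(1+T^{-3/4})^j$, $j\ge0$. This produces
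$O(T^{3/4}\log T)$ open intervals $I_0,I_1,\dots$, with $|I_0|=T^{-2}$ and
$|I_j|\le T^{-3/4}t$ for $t\in I_j$, $j\ge1$.

Consider the functions $t^ke^{-zt}$, where $z$ is a zero of $\Phi^m$ and $k$ is less
than its multiplicity. Their span has a real basis $\psi_1,\dots,\psi_{md}$, because
$\Phi$ is real. Apply the Richter--Tchakaloff theorem to the measure $|\dot u|\dd t$ on
$\bigcup I_j$ and to the functions
\[
 \chi_{I_j}(t)\;,\qquad \chi_{I_j}(t)\Sign\dot u(t)\;,\qquad
 \Sign\dot u(t)\int_t^T\psi_i(r)\dd r\;.
\]
We get at most $md+o(T)$ points $t_l$ with weights $\gamma_l>0$. Define on $[0,T]$
\[
 \tilde u(t)=u(0^+)+\sum_{t_l\le t}\gamma_l\Sign\dot u(t_l)\;,\qquad w=\tilde u-u\;,
\]
and put $w=0$ after $T$. The second group of functions makes $w$ vanish at the cuts.
The first group then gives $|w|\le2\int_{I_j}|\dot u|$ on $I_j$. The third gives
$\int w\psi_i=0$, so $\hat w$ vanishes at the zeros of $\Phi^m$, with their
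multiplicities.

By~\eqref{eq:derivative} and the Cauchy--Schwarz inequality,
\begin{align*}
 \|w\|^2&\le4\sum_j|I_j|^2\int_{I_j}\dot u^2
 \le4T^{-4}\|\dot u\|^2+4T^{-3/2}\|t\dot u\|^2=O(T^{1/2})\;,\\
 \int_0^Te^{\eta t}|w|\dd t
 &\le2T^{1/4}e^{\eta T^{1/4}}\int_0^Te^{\eta t}|\dot u|\dd t\le e^{o(T)}\;.
\end{align*}
The quotient $\hat w/\Phi^m$ is bounded and analytic on $\re s\ge-\eta$, and its
modulus is at most $e^{o(T)}$ on the boundary. Hence $|\hat w|\le e^{o(T)}|\Phi|^m$
throughout. So $u+w$ satisfies~\eqref{eq:small} and $\|u+w\|^2\le m\beta+o(T)$. Its
restriction to $[0,T]$ is $\tilde u$, and Lemma~\ref{lem:state} completes the proof.
\end{proof}

For the converse we use the classical way of bounding the argument of an exponential
sum by counting real zeros (see~\cite{PS,Vo}).

\begin{lemma}\label{lem:arg}
If $u$ has $N$ pieces and $P(s)=s(1+\hat u(s))$, then for all but countably many
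$\omega$,
\[
 \int_\RE\big|\partial_\omega\log|P(\xi+i\omega)|\big|\dd\xi\le\pi(N+1)\;.
\]
\end{lemma}

\begin{proof}
We have $P(s)=s+\sum_{k=0}^Nc_ke^{-st_k}$. Take a horizontal line without zeros of $P$.
For $0<\vartheta<\pi$, the function $\im(e^{-i\vartheta}P(\xi+i\omega))$ is a nonzero
real combination of $1,\xi,e^{-t_1\xi},\dots,e^{-t_N\xi}$. By Rolle's theorem it has at
most $N+1$ real zeros. A continuous branch of $\arg P$ on the line therefore meets
$\vartheta+\pi\mathbb Z$ at most $N+1$ times. Integration over $\vartheta$ bounds its
total variation by $\pi(N+1)$. Finally, $\partial_\omega\log|P|=-\partial_\xi\arg P$.
\end{proof}

\begin{theorem}\label{th:free}
Under the assumptions of Section~\ref{sec:problem}, let $\kappa>0$, $N=N(T)$ and
$T\to\infty$.
\begin{enumerate}
\item[(a)] $\Vf(T,N)=O(T)$ if and only if $\liminf N/T>0$.
\item[(b)] If $\liminf N/T>2L/\pi$, then $\Vf(T,N)/V(T)\to1$.
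\item[(c)] If $\Sigma\subset\RE$, the critical rate is the mass $\rho$:
\begin{align*}
 \liminf N/T>\rho\quad&\Longrightarrow\quad\Vf(T,N)/V(T)\to1\;,\\
 \limsup N/T<\rho\quad&\Longrightarrow\quad\liminf\Vf(T,N)/V(T)>1\;.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Part (b) and the first half of (c) follow from
Proposition~\ref{prop:free}, Lemma~\ref{lem:design} and Theorem~\ref{th:cost}. For (a),
take any $q>0$ and $\Phi(s)=s/(s+2\eta)$ with $2\eta>Le^{qL}$. This is a design, and
its ratio $d/q=1/q$ is as small as we wish.

\emph{A limit function.} Along a sequence of horizons, let $u_T$ have $N$ pieces, with
$J(u_T)=O(T)$ and $N/T\to\gamma<\infty$. It remains to prove that $\gamma>0$, and that
$\gamma\ge\rho$ if $\Sigma\subset\RE$ and $J(u_T)/V(T)\to1$. Let $F_T$, $H_T$ and $Z_T$
be the functions of Lemma~\ref{lem:key}.

A nonnegative superharmonic function on $\HH$ dominates the Poisson integral of its
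values on any vertical line to its left. So, for fixed $\sigma,\Omega>0$,
\[
 Z_T(\sigma T)\ge\frac{1-o(1)}{\pi\sigma}
 \int_{-\Omega}^\Omega\frac{Z_T(\xi+i\omega)}T\dd\omega\;,
\]
locally uniformly in $\xi>0$. For $\sigma$ large we have
$|\hat u_T(\sigma T)|\le\|u_T\|/\sqrt{2\sigma T}\le\frac12$, and then $Z_T(\sigma T)$
is bounded by~\eqref{eq:H}. Thus $Z_T/T$ is bounded in $L^1_{\mathrm{loc}}(\HH)$. A
sequence of superharmonic functions with this property has a subsequence that converges
in $L^1_{\mathrm{loc}}$ to a superharmonic function~\cite[Theorem~4.1.9]{Ho}. Call the
limit $U$. Then $U\ge U_K$ and, for all $\sigma>0$ and $0<\xi_1<\xi_2$,
\begin{equation}\label{eq:strip}
 \frac1{\xi_2-\xi_1}\int_{\xi_1}^{\xi_2}\!\!\int_\RE U\dd\omega\dd\xi
 \le\pi\sigma\limsup Z_T(\sigma T)\;.
\end{equation}
The functions $H_T$, $W\log M$ and $\log|s|$ are $O(\log T)$ on compact subsets of
$\HH$. Hence $-T^{-1}\log|sF_T|$ also converges to $U$. Lemma~\ref{lem:arg} and the
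lower semicontinuity of total variation give
\begin{equation}\label{eq:variation}
 \frac1{\omega_2-\omega_1}\int_{\omega_1}^{\omega_2}\!\!\int_0^\infty
 |\partial_\omega U|\dd\xi\dd\omega\le\pi\gamma\;,\qquad\omega_1<\omega_2\;.
\end{equation}

\emph{Necessity in (a).} If $\gamma=0$, then $U$ does not depend on $\omega$.
By~\eqref{eq:strip} with $\sigma$ large, it is integrable on vertical strips. So $U=0$,
which contradicts $U\ge U_K>0$.

\emph{Necessity in (c).} By Theorem~\ref{th:cost}, $g_T\to g_*$ in $L^2$. Thus
$F_T(T)\to e^{-\kappa}$. Since $|1+\hat g_*|=1$ on the imaginary axis, we have
$\log^+|1+\hat g_T|\le|\hat g_T-\hat g_*|$ there, and so
$H_T(T)\le\|g_T-g_*\|\to0$. Therefore $Z_T(T)\to\kappa$, and for $\sigma=1$ the
right-hand side of~\eqref{eq:strip} is $\pi\kappa$.

By~\eqref{eq:vertical}, the corresponding integral of $U_K$ equals $\pi\kappa$ when
$\xi_1>L$. It follows that $U=U_K$ for $\re s>L$. As $K$ is real, $U-U_K$ is
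nonnegative and superharmonic in the open first quadrant. By the minimum principle it
vanishes there. For $\omega>0$ we can now compute
\begin{align*}
 \int_0^\infty|\partial_\omega U|\dd\xi
 &=\int\!\!\int_0^\infty\Big[\frac\omega{(\xi-z)^2+\omega^2}
 -\frac\omega{(\xi+z)^2+\omega^2}\Big]\dd\xi\dd\nu_K(z)\\
 &=\int2\arctan\frac z\omega\dd\nu_K(z)\;.
\end{align*}
This tends to $\pi\rho$ as $\omega\to0$, so~\eqref{eq:variation} gives $\gamma\ge\rho$.
\end{proof}

\subsection{Uniform sampling}

Let $f=\sum_{k\ge0}v_k\chi_{[kh,(k+1)h)}$ belong to $L^2(0,\infty)$. Then
\begin{equation}\label{eq:hold}
 s\hat f(s)=(1-\zeta)\sum_kv_k\zeta^k\;,\qquad\zeta=e^{-sh}\;.
\end{equation}
Put $p=\coth(sh/2)$, so that $\zeta=(p-1)/(p+1)$. In this variable~\eqref{eq:hold} is
an expansion in the functions~\eqref{eq:Laguerre}. Hence there is a one-to-one
correspondence between such step functions $f$ and all $\phi\in L^2(0,\infty)$, given by
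\begin{equation}\label{eq:dictionary}
 sh\,\hat f(s)=-\hat\phi(p)\;,\qquad\|\phi\|^2=2h\|f\|^2\;.
\end{equation}

\begin{theorem}\label{th:unif}
Under the assumptions of Section~\ref{sec:problem}, let $\kappa>0$.
\begin{enumerate}
\item[(a)] If $T\to\infty$ and $T^2/N\to\theta\in[0,\infty)$, then, with $\Lambda$ as
in~\eqref{eq:Lambda},
\[
 \frac{\Vu(T,N)}{V(T)}\to\Lambda\Big(\frac{\kappa\theta}2\Big)\;.
\]
\item[(b)] There are $c,C>0$ such that, whenever $\min\{T,T^2/N\}\ge C$,
\[
 \Vu(T,N)\ge T\exp\big(c\min\{T,T^2/N\}\big)\;.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
It follows, by passing to subsequences, that $\Vu=O(T)$ exactly when
$\liminf N/T^2>0$, and that $\Vu/V\to1$ exactly when $N/T^2\to\infty$. At a fixed rate
$N/T>2L/\pi$, free switching is asymptotically optimal, while the cost of uniform
sampling is exponential in $T$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:unif}]
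\emph{Lower bound in (a).} We may assume $\theta>0$; put $\tau=\kappa\theta/2$. Let
$u_T$ be uniformly sampled controls with $J(u_T)=O(T)$ along a sequence of horizons,
and let $g$ be a weak limit point of $g_T$. The steps of $g_T$ have length $T^2/N$, so
$g$ is constant on each interval $(k\theta,(k+1)\theta)$.
Apply~\eqref{eq:dictionary} with $f=g$ and $h=\theta$. For $s>0$ we have $p>1$ and
\[
 s\theta=\log\frac{p+1}{p-1}=\int_0^\infty e^{-pr}\,\frac{2\sinh r}r\dd r\;.
\]
Consequently
\[
 s\theta\big(1+\hat g(s)\big)
 =\int_0^\infty e^{-pr}\Big(\frac{2\sinh r}r-\phi(r)\Big)\dd r\;.
\]
As $s\to0$ we have $\kappa/s=\tau p+o(1)$. By~\eqref{eq:decay} and
Lemma~\ref{lem:support}, $\phi(r)=2\sinh r/r$ almost everywhere on $(0,\tau)$. Hence
\[
 \|g\|^2=\frac{\|\phi\|^2}{2\theta}
 \ge\frac2\theta\int_0^\tau\Big(\frac{\sinh r}r\Big)^2\dd r=\kappa\Lambda(\tau)\;,
\]
which gives the lower bound.

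\emph{Upper bound in (a).} Fix a design, and let $h=h(T)$ satisfy $hT\to\theta>0$. Put
$\tau'=\beta\theta/(2q)$ and
\[
 \Theta(p)=\Phi\Big(\frac2{hp}\Big)^m
 =\prod_{j=1}^d\Big(\frac{2-hpz_j}{2+hp(\bar z_j+2\eta)}\Big)^m\;.
\]
We have $|\Theta|\le1$ on $\Hb$, and $\Theta(p)\to e^{-\tau'p}$ uniformly on compact
subsets of $\mathbb C$. For large $T$, define
\[
 Y(p)=\int_{-1}^1\frac{1-\Theta(p)/\Theta(y)}{p-y}\dd y\;.
\]
This is a real, strictly proper rational function whose poles are among those of
$\Theta$. Thus $Y=\hat\phi$ with $\phi\in L^2$. Let $u_T$ be the step function that
corresponds to $\phi$ in~\eqref{eq:dictionary}. Its generating function
$\sum v_k\zeta^k=-(p+1)Y(p)/(2h)$ is rational and has no poles in $|\zeta|\le1$, so
$u_T\in L^1$.

On the imaginary axis, $|Y(p)|\le C/(1+|p|)$ uniformly in $T$. For $|p|\ge2$ this
follows from $|\Theta(p)|\le1$, and for $|p|\le2$ from the convergence of $\Theta$.
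Moreover,
\[
 Y(p)\to\int_{-1}^1\frac{1-e^{-\tau'(p-y)}}{p-y}\dd y
 =\int_0^{\tau'}e^{-pr}\,\frac{2\sinh r}r\dd r\;.
\]
Dominated convergence and Plancherel's theorem give
\begin{equation}\label{eq:unifenergy}
 \frac{\|u_T\|^2}T=\frac{\|\phi\|^2}{2hT}
 \to\frac2\theta\int_0^{\tau'}\Big(\frac{\sinh r}r\Big)^2\dd r\;.
\end{equation}

Now let $s\ne0$ range over a bounded subset of $\Hb$. For large $T$ we have
$|p|\ge1/|sh|\ge2$ and $sh=\int_{-1}^1(p-y)^{-1}\dd y$. Therefore
\[
 sh\big(1+\hat u_T(s)\big)=sh-Y(p)
 =\Theta(p)\int_{-1}^1\frac{\dd y}{\Theta(y)(p-y)}\;.
\]
The last integral is $O(|sh|)$, so
\[
 |1+\hat u_T(s)|\le C\,\Big|\Phi\Big(\frac2h\tanh\frac{sh}2\Big)\Big|^m\;.
\]
This implies~\eqref{eq:small}. Take $h=T/N$. The upper bound follows from
Lemma~\ref{lem:state} and~\eqref{eq:unifenergy}, since Lemma~\ref{lem:design} provides
designs with $\tau'\le(\kappa+\varepsilon)\theta/2$. If $T^2/N\to0$, use instead an
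integer multiple $h$ of $T/N$ with $hT\to\theta'>0$, and then let $\theta'\to0$.

\emph{Part (b).} Suppose first that $h=T/N\le1$, and write $\theta=hT\le T$. At
$s=(1+i)\pi/h$ the number $\zeta$ in~\eqref{eq:hold} is real. So $s\hat u(s)$ is real
for every uniformly sampled control, and
\[
 |1+\hat u(s)|\ge\frac{\im s}{|s|}=\frac1{\sqrt2}\;.
\]
At this point $W(s)\le Ch$. Also $U_K(s)\ge c_1h$ for some $c_1>0$,
by~\eqref{eq:expansion} and because $U_K$ is positive and lower semicontinuous. If
$J(u)\le Te^{\varepsilon\theta}$ and $\theta\ge1$, Lemma~\ref{lem:key} gives
\[
 c_1\theta\le\log\sqrt2+\log\big(1+C\sqrt\theta\,e^{\varepsilon\theta/2}\big)
 +Ch(1+\log T+\varepsilon\theta)\;.
\]
Since $h\log T=\theta T^{-1}\log T$, the right-hand side is at most
$C\varepsilon\theta+o(\theta)$ as $\theta\to\infty$. This is impossible for
$\varepsilon$ small and $\theta$ large. If $h>1$, divide each interval into
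$\lceil h\rceil$ equal parts. This does not increase the optimal cost, and the new
sampling period lies in $(\frac12,1]$, where the first case applies.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\dot x=ax+u$ and $x(0)=1$, with $|a|\le b$. Then $K=(0,b]$ and
\[
 U_K(s)=\re\big(s-\sqrt{s^2-b^2}\,\big)\;,\qquad
 \mathrm d\nu_K(z)=\frac{z\dd z}{\pi\sqrt{b^2-z^2}}\;.
\]
Thus $\kappa=b^2/2$ and $\rho=b/\pi$. The min-max cost is asymptotic to $Rb^2T/4$, and
the critical number of freely placed switches is $bT/\pi$. With $N\sim b^2T^2/4$
uniform samples, the cost is still larger by the factor $\Lambda(1)\approx1.12$.
\end{example}

\begin{example}
For the same plant, let $|a-a_0|\le\varepsilon$, with $a_0>0$ fixed and
$\varepsilon\to0$. Integrate the identity $U_K(s)=s$ against the arcsine distribution
of $K$, an interval of logarithmic capacity $\varepsilon/2$. This gives
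$\rho\,(\log(4a_0/\varepsilon)+O(\varepsilon))=a_0$, and so
\[
 \rho\sim\frac{a_0}{\log(1/\varepsilon)}\;,\qquad
 \kappa\sim\frac{2a_0^2}{\log(1/\varepsilon)}\;.
\]
Better knowledge of the pole lowers the slope of the cost and the critical rate only
logarithmically.
\end{example}

\begin{example}
Let $\ddot y+a_1\dot y+a_0y=u$, $y(0)=0$ and $\dot y(0)=1$, where it is known only that
both poles have modulus at most $b$. Then $K$ is a half-disc, and~\eqref{eq:major} is
an equality with $\ell=b$. Hence $\kappa=b^2$ and $V(T)\sim Rb^2T/2$. Any rate of free
switching above $2b/\pi$ attains this asymptotically.
\end{example}

\section{Conclusions}

For single-input families started by an input impulse, one equilibrium measure on the
unstable poles describes the long-horizon min-max problem. Its first moment gives the
slope of the cost and, when $\Sigma$ is real and $\kappa>0$, its mass gives the
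critical switching rate. Whenever $\kappa>0$, non-uniform switching reduces the number
of pieces needed for linear cost from order $T^2$ to order $T$.

For complex poles we have shown only that the critical rate is at most $2L/\pi$ and
that $o(T)$ switches do not suffice. Its exact value, the slope of the cost at
subcritical rates, and the case of several inputs remain open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $0<\eta<L$ and $E=\Sigma+\eta$, a compact subset of $\HH$. We first compare $E$
with $K$. The function
\[
 U_E(s+\eta)-U_K(s)-3\eta W(s)
\]
is bounded and harmonic on $\HH\setminus K$. Its upper limit is nonpositive at every
point $i\omega$, by~\eqref{eq:major} and the inequality
$\min\{1,4L^2/\omega^2\}\le3W(i\omega)$. Its value and its upper limit are also
nonpositive q.e.\ on $K$, because $U_E(s+\eta)\le\re s+\eta$ and $U_K$ is lower
semicontinuous. The maximum principle for bounded harmonic functions allows a polar
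exceptional set on a non-polar boundary~\cite[Theorem~3.6.9]{Ra}. So the function is
nonpositive q.e.\ in $\HH$. Integrating over $\re s=\xi$ and
using~\eqref{eq:vertical}, we get
\[
 \int\min\{\xi+\eta,\re z\}\dd\nu_E\le\int\min\{\xi,\re z\}\dd\nu_K+3L\eta\;.
\]
The choice $\xi=L$ gives $\kappa(E)\le\kappa+6L\eta$. We also know that
$\rho(E)\le2(L+\eta)/\pi$.

If $\Sigma\subset\RE$, the same inequality gives
$\nu_E([\xi,\infty))\le\rho+3L\eta/\xi$. For $z\in[r,2r]$ the Green kernel at $s=r$ is
at least $\log3>1$, so $\nu_E([r,2r])\le U_E(r)\le r$. Summing over
$r=\xi/2,\xi/4,\dots$ gives $\nu_E((0,\xi])\le\xi$. With $\xi=\sqrt\eta$ we obtain
$\rho(E)\le\rho+O(\sqrt\eta)$.

Fix $\eta$ so small that these errors are below $\varepsilon/2$. The set
$\{s\in E:U_E(s)\le\re s-\eta\}$ is compact and polar. If it is not empty, Evans'
theorem~\cite[Theorem~5.5.6]{Ra} provides a probability measure on it whose potential
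is infinite at all of its points. Add a small multiple of this measure to $\nu_E$. The
result is a measure $\nu$ on $E$ whose Green potential exceeds $\re s-\eta$ everywhere
on $E$.

Choose measures $q^{-1}\sum_{j=1}^d\delta_{z_j+\eta}$, with $z_j\in\Sigma$, that
converge weakly to $\nu$ as $q\to\infty$. The kernel is lower semicontinuous and $E$ is
compact, so for large $q$ their potentials also exceed $\re s-\eta$ on $E$. For the
product~\eqref{eq:Phi} this says that $|\Phi(s)|<e^{-q\re s}$ on $\Sigma$. Moreover,
$d/q\to\nu(E)$ and $\beta/q\to2\int\re z\dd\nu$. Finally, $\Sigma$ is symmetric about
the real axis. Replacing $\Phi(s)$ by $\Phi(s)\overline{\Phi(\bar s)}$ and $q$ by $2q$
therefore gives a design with the same ratios.
\end{proof}

The last lemma is a form of the classical theorem on bounded moments.

\begin{lemma}\label{lem:support}
Suppose that $e^{-2r}\psi(r)\in L^1(0,\infty)$ and that
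$|\hat\psi(p)|\le e^{-\tau p+o(p)}$ as $p\to+\infty$ along the real axis. Then $\psi=0$
almost everywhere on $(0,\tau)$.
\end{lemma}

\begin{proof}
For $0<a<\tau$, the entire function $\int_0^ae^{p(a-r)}\psi(r)\dd r$ has exponential
type. It is bounded on the closed left half-plane and, by the hypothesis, on the
positive real axis. The Phragm\'en--Lindel\"of principle, applied in the two remaining
quadrants, shows that it is bounded and hence constant. It tends to zero as
$p\to-\infty$, so it vanishes, and $\psi=0$ almost everywhere on $(0,a)$.
\end{proof}

\end{document}
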